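# A continuous pivotal quantile transform for bounded densities exists in every dimension except two

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On the real line, the identity $F_n=U_n\circ F$ makes the joint law of the true and empirical ranks independent of $F$. A multivariate generator is a family of homeomorphisms $\mathcal G_F$ of $(0,1)^d$ sending the uniform distribution to $F$. We call it pivotal if it admits consistent empirical ranks whose joint law with the true ranks is independent of $F$. For the class of bounded, positive, continuous densities, we prove that a pivotal generator exists if and only if $d\neq2$. For $d\ge3$ our rank map is the cumulative hazard transform along the orbits of one fixed flow, a single orbit of which has full Lebesgue measure. The flow is obtained by a category argument. The construction gives exact simultaneous confidence sets for almost all quantile points, and a quantile transform estimated by sorting at the rate $n^{-1/(2d)}$ in probability. Conversely, every pivotal generator on this class slides the mass along a continuous injective curve of full measure. From this we deduce the impossibility in the plane, and in every dimension $d\ge2$ if unbounded densities are allowed.

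**Keywords** Quantile transform · Multivariate ranks · Distribution-free inference · Maximal invariant · Transitive flow · Homeomorphic measures.

**AMS Subject Classification:** 62G30 ; 62H05 ; 28D10 ; 37B05

## 1 Introduction

This paper is about the exact reduction of a multivariate sample to a uniform one. We determine the dimensions in which continuous ranks and their empirical versions can have a joint law that does not depend on the sampled distribution.

### 1.1 The univariate reduction

Let $X_1,\dots,X_n$ be a sample from a distribution function ($d.f.$) $F$ with positive density on $(0,1)$. The quantile function $F^{-1}$ is a homeomorphism, and the true ranks $F(X_i)$ are uniform. If $F_n$ is the empirical $d.f.$ of the sample and $U_n$ that of the true ranks, then
$$F_n=U_n\circ F. \tag{1}$$
Thus the true ranks and the empirical ranks are *jointly* distribution-free. Kolmogorov's confidence bands, the confidence intervals for quantiles and the reduction of empirical processes to the uniform case all rest on (1).

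Berthet and Fort [6] construct a continuous generator in the plane from the level curves of $F$, and estimate it by sorting. Their aim is to recover the flexibility of univariate ranks and quantiles, and they end by asking for other constructions of the same kind. We ask whether any continuous generator can retain (1).

### 1.2 Pivotal generators

**The classes.** Let $\mathbb U=(0,1)^d$, and let $Z$ have the uniform distribution $U$ on $\mathbb U$. Write $\mathbb F$ for the class of distributions $F$ with a positive continuous density $f$ on $\mathbb U$. Write $\mathbb F^\infty$ for the subclass in which $f$ is positive and $\mathcal C^\infty$ on the closed cube $\overline{\mathbb U}$, except possibly at the corner $\mathbf 1=(1,\dots,1)$. For $d=2$, $\mathbb F^\infty$ is contained in the class studied in [6]. The subclasses with bounded density are $\mathbb F_b$ and $\mathbb F_b^\infty$. Finally, $\mathbb F_0$ is the class of densities that are positive and $\mathcal C^\infty$ on all of $\overline{\mathbb U}$.

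**Generator.** As in [6], a generator on a class $\mathcal C$ assigns to each $F\in\mathcal C$ a homeomorphism $\mathcal G_F$ of $\mathbb U$ such that $\mathcal G_F(Z)$ has distribution $F$. No regularity in $F$ is required.

**Rank and quantile transform.** The rank map and the quantile transforms are
$$R_F=\mathcal G_F^{-1},\qquad \tau_{FG}=\mathcal G_G\circ R_F,\qquad \tau_F=\tau_{FU}.$$

**Pivotal generator.** A generator is pivotal if there are Borel maps $r_n:\mathbb U^n\to\overline{\mathbb U}$ with the following two properties, for i.i.d. observations $X_i$ from any $F\in\mathcal C$.

- **(C)** $r_n(X_1,\dots,X_n)\to R_F(X_1)$ in probability.
- **(P)** For every $n$, the law of $\big(R_F(X_1),\dots,R_F(X_n),\,r_n(X_1,\dots,X_n)\big)$ does not depend on $F$.

Here $r_n$ is the empirical rank of the first observation, and the other empirical ranks are obtained by permutation. All our classes contain $U$. Under $U$ the vector in (P) lies on the graph of $r_n\circ\mathcal G_U^{\otimes n}$. Hence (P) is equivalent to the exact analogue of (1),
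$$r_n(\tau_F(x_1),\dots,\tau_F(x_n))=r_n(x_1,\dots,x_n)\quad\text{a.e., for every }F\in\mathcal C. \tag{2}$$

Our main result is the following.

**Theorem 1.**

*(i) If $d\neq2$, there is a pivotal generator on $\mathbb F_b$.*

*(ii) If $d=2$, there is no pivotal generator on $\mathbb F_b^\infty$, hence none on $\mathbb F_b$.*

*(iii) If $d\geq2$, there is no pivotal generator on $\mathbb F^\infty$, hence none on $\mathbb F$.*

The case $d=1$ of (i) is (1). For $d\ge3$ the rank map is
$$R_F(x)=\phi_{-\log A_F(x)}(x),\qquad A_F(x)=\int_0^\infty f(\phi_u(x))\,e^{-u}\,du, \tag{3}$$
where $(\phi_u)_{u\in\mathbb R}$ is a continuous flow on $\overline{\mathbb U}$ that does not depend on $F$. Theorem 1 has a version on $\mathbb R^d$, in which boundedness is replaced by domination by a fixed integrable envelope (Corollary 7).

### 1.3 The curve ordering and the empirical quantile transform

**Mass curve.** A mass curve is a continuous injective map $\Gamma:(0,1)\to\mathbb U$ that sends Lebesgue measure to $U$. Its image has measure one, so it totally orders almost all points of the cube. We write $\Phi=\Gamma^{-1}$ on the image and
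$$K_F(t)=\mathbb P_F(\Phi(X)\le t)=\int_0^tf(\Gamma(s))\,ds. \tag{4}$$
The function $K_F$ takes the place of the Kendall $d.f.$ in [6]. Unlike the Kendall $d.f.$, it characterizes $F$.

**Theorem 2.** *Let $d\ge3$. The flow in (3) can be chosen so that, for a mass curve $\Gamma$ and all $F,G\in\mathbb F_b$,*
$$R_F\circ\Gamma=\Gamma\circ K_F,\qquad \tau_{FG}\circ\Gamma=\Gamma\circ K_G^{-1}\circ K_F, \tag{5}$$
*and the following statements hold.*

*(i) Consider the distributions in $\mathbb F_b$ whose density is bounded away from zero. Their maps $R_F$ form a group of homeomorphisms that acts simply transitively on them. For $n$ distinct points of the curve, the vector of ranks along $\Gamma$ is a maximal invariant of this group.*

*(ii) Let $K_n$ be the empirical $d.f.$ of the $\Phi(X_i)$. The event*
$$\mathcal G_F(\Gamma(t))\in\Gamma\big(\{s:|K_n(s)-t|\le\varepsilon\}\big)\quad\text{for all }t\in(0,1)$$
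*has probability exactly $\mathbb P(D_n\le\varepsilon)$, where $D_n$ is the univariate Kolmogorov statistic.*

*(iii) Sort two independent $n$-samples from $F$ and $G$ along $\Gamma$, and let $\tau_n$ match the observations of equal rank. Then*
$$|\tau_n(X_1)-\tau_{FG}(X_1)|=O_{\mathbb P}\big(n^{-1/(2d)}\big).$$

The next result shows that a mass curve cannot be avoided.

**Theorem 3.** *Consider a pivotal generator on a class $\mathcal C$ with $\mathbb F_b^\infty\subset\mathcal C\subset\mathbb F$. There is a mass curve $\Gamma$ such that*
$$\tau_F(\Gamma(t))=\Gamma(K_F(t))\quad\text{for all }t\in(0,1)\text{ and }F\in\mathcal C. \tag{6}$$
*If $d\ge2$, the curve can be oriented so that $\Gamma((t,1))$ is dense in $\mathbb U$ for every $t<1$.*

### 1.4 Comments

First, the difficulty in Theorem 1 is continuity. Any measurable identification of the cube with an interval carries (1) over to the cube, but in general the resulting rank maps are discontinuous. A mass curve returns arbitrarily close to each of its points, carrying less and less mass. All these strands must be displaced coherently, for every density. Exponential weights along a flow achieve this because they have no memory.

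Second, the planar obstruction comes from the Jordan curve theorem. We prove that the returning strands must all run in the same direction, which a dense injective curve cannot do in the plane. On the two-dimensional torus a pivotal generator does exist (Remark 8).

Third, the Kendall generator of [6] is not pivotal, whatever estimator is used. The authors of [6] also ask how to remove the dependence on the basis. For pivotal generators this cannot be done in any dimension $d\ge2$ (Corollary 13).

Lastly, these are existence and structure results. Formula (3) is explicit once the flow is given, but the flow is not explicit. We claim no differentiability of $R_F$ and propose no algorithm.

### 1.5 Some other approaches

Rosenblatt's transform [21] gives uniform true ranks, but estimating it requires conditional distributions. With optimal transport ranks [9], [14], [10], the true ranks are distribution-free and so are the empirical ranks. These are two separate statements, whereas (P) concerns the joint law. The absence of a quantile transform is pointed out in [2] as an obstacle to extending the univariate Gaussian approximations.

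Univariate ranks are also the maximal invariant of a group generating the model, a property used in [15]. The multivariate theory of [14] and [16] works with maximal ancillarity instead. Theorem 2(i) provides a generating group of homeomorphisms, together with ranks that determine the whole observation in the limit.

The closest constructions sort the data along Hilbert's curve, as in [12] and [5]. The corresponding ranks satisfy (1), but the rank maps are not continuous in general.

Our proofs use ideas from other fields. Oxtoby and Ulam [20] proved the theorem on homeomorphic measures and constructed transitive flows on cubes of dimension at least three. The recurrent flow that we need comes from the conjugation method of Anosov and Katok [4], in the category form of Fathi and Herman [11]. The first step toward Theorem 3 uses Cameron's classification [8]. It is close to the work of Ackerman, Freer, Kwiatkowska and Patel [1], who connect that classification with uniqueness of exchangeable laws. For almost everywhere total orders represented by real functions, see [13]. The last step in the plane is a Poincaré–Bendixson argument without smoothness, in the spirit of Bohr and Fenchel [7].

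### 1.6 Overview

Section 2 constructs the flow and proves Theorem 1(i). Section 3 proves Theorem 2. Section 4 starts from an arbitrary pivotal generator and proves Theorem 3. Section 5 deduces the two negative parts of Theorem 1.

## 2 Generator and quantile transform along a flow

In Sections 2.1 and 2.2 we assume $d\ge3$. A flow is a jointly continuous action of $\mathbb R$. By invariance of domain, a flow on $\overline{\mathbb U}$ preserves $\mathbb U$.

### 2.1 A flow with an orbit of full measure

**Lemma 4.** *There is a flow $\phi$ on $\overline{\mathbb U}$ with a dense forward orbit such that*
$$\text{for every }x\text{ there are }u_j\to-\infty\text{ with }\phi_{u_j}(x)\to x. \tag{7}$$

*Proof.* Let $\mathbb B$ be the closed unit ball of $\mathbb R^{d-1}$, and let $\omega_\alpha$ be the rotation of angle $2\pi\alpha$ in its first two coordinates. On $N=\mathbb B\times\mathbb T$, where $\mathbb T=\mathbb R/\mathbb Z$, define
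$$\psi^\alpha_u(y,\theta)=(\omega_{\alpha u}y,\ \theta+u).$$
The flows on $N$ form a complete metric space for uniform convergence on $[-1,1]\times N$. This convergence implies uniform convergence on bounded time intervals. Let $\mathcal A$ be the closure of the set of periodic flows $h\psi^\alpha h^{-1}$, with $\alpha$ rational and $h$ a homeomorphism of $N$. It also contains these conjugates for irrational $\alpha$.

For each $j$, consider the flows in $\mathcal A$ for which some $\phi_{-q}$, $q\ge j$, is at uniform distance less than $1/j$ from the identity. They form an open set. It is dense, since it contains the periodic flows.

Next let $V,V'\subset N$ be nonempty open sets. The flows such that $\phi_u(V)\cap V'\ne\emptyset$ for some $u>0$ form an open set. To show that it is dense, fix $h\psi^{p/q}h^{-1}$. Let $\mathbb B^*$ be the interior of $\mathbb B$ with the rotation axis removed. Choose $y,y'\in\mathbb B^*$, in different orbits of $\omega_{1/q}$, such that the $\psi^{p/q}$-orbits of $(y,0)$ and $(y',0)$ meet $h^{-1}(V)$ and $h^{-1}(V')$ respectively. Let $C=\{\omega_\alpha y:\alpha\in\mathbb R\}$.

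The quotient of $\mathbb B^*$ by $\omega_{1/q}$ is a connected manifold of dimension at least two. Hence a compactly supported isotopy of the quotient fixes the class of $y$ and moves the class of $\omega_{1/(2q)}y$ to that of $y'$. Lifting it gives a homeomorphism $k_0$ of $\mathbb B$ that commutes with $\omega_{1/q}$ and satisfies $y,y'\in k_0(C)$. The formula
$$k(z,\theta)=\big(\omega_{p\theta/q}\,k_0\,\omega_{-p\theta/q}\,z,\ \theta\big)$$
defines a homeomorphism of $N$ that commutes with $\psi^{p/q}$. The torus $k(C\times\mathbb T)$ is invariant under $\psi^{p/q}$ and contains $(y,0)$ and $(y',0)$. It therefore meets both $h^{-1}(V)$ and $h^{-1}(V')$.

For irrational $\alpha$, all forward orbits of $\psi^\alpha$ in $C\times\mathbb T$ are dense in that torus. So the flow $hk\psi^\alpha k^{-1}h^{-1}$ takes a point of $V$ into $V'$. It tends to $h\psi^{p/q}h^{-1}$ as $\alpha\to p/q$, which proves density.

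Let $V,V'$ run through a countable base. By Baire's theorem some flow in $\mathcal A$ belongs to all the open sets above. It satisfies (7) on $N$. By Baire's theorem in $N$, it has a dense forward orbit, which lies in the interior of $N$.

It remains to move this flow to the cube. In cylindrical coordinates, the interior of $N$ is homeomorphic to $\mathbb R^d\setminus\mathbb R^{d-2}$. We may thus identify it with a dense open set $O\subset\mathbb U$. For $x\in O$ put $\delta(x)=\mathrm{dist}(x,\overline{\mathbb U}\setminus O)$, and let $B_x$ be the closed ball of center $x$ and radius $\delta(x)/2$. Let $a(x)$ be the largest $a\le1$ such that $\phi_u(x)\in B_x$ for $|u|\le a$.

The function $a$ is bounded away from zero on compact subsets of $O$, and $y\in B_x$ implies $\delta(x)\ge2\delta(y)/3$. Hence there is a continuous $v:O\to(0,1]$ with $v(y)\le a(x)$ whenever $y\in B_x$. Run the flow at speed $v$. The oriented orbits are unchanged, and $x$ now stays in $B_x$ for $|u|\le1$. The new flow therefore extends continuously by the identity to $\overline{\mathbb U}\setminus O$, and has the required properties. □

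We now use the **homeomorphic measures theorem** [20]. If a Borel probability measure on $\overline{\mathbb U}$ has no atoms, is positive on nonempty open sets and vanishes on the boundary, then a homeomorphism of $\overline{\mathbb U}$ sends it to $U$.

**Lemma 5.** *There are a flow $\phi$ on $\overline{\mathbb U}$ satisfying (7) and a point $p\in\mathbb U$ such that*
$$\Gamma(t)=\phi_{-\log(1-t)}(p) \tag{8}$$
*is a mass curve.*

*Proof.* Let $p$ have a dense forward orbit for the flow of Lemma 4. This orbit lies in $\mathbb U$. It is not periodic, so $u\mapsto\phi_u(p)$ is injective. If $E$ is a standard exponential random variable, the law of $\phi_E(p)$ satisfies the three hypotheses of the homeomorphic measures theorem. Conjugate the flow by a homeomorphism that sends this law to $U$. □

### 2.2 Generator property

**Proposition 6.** *For any flow as in Lemma 5, formula (3) defines a pivotal generator on $\mathbb F_b$ that satisfies (5).*

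*Proof.* Let $F\in\mathbb F_b$. The function $A_F$ is positive, and it is continuous on $\mathbb U$ by dominated convergence. Hence $R_F$ is continuous.

Fix $x\in\mathbb U$. A change of variable in (3) gives
$$R_F(\phi_u(x))=\phi_{\ell_x(u)}(x),\qquad \ell_x(u)=-\log\int_u^\infty f(\phi_v(x))e^{-v}\,dv=u-\log A_F(\phi_u(x)). \tag{9}$$
The function $\ell_x$ is continuous and strictly increasing, and it tends to $+\infty$ at $+\infty$. Along the times $u_j$ of (7) we have $A_F(\phi_{u_j}(x))\to A_F(x)>0$, so $\ell_x(u_j)\to-\infty$. Thus $\ell_x$ is a bijection of $\mathbb R$, and $R_F$ maps the orbit of $x$ onto itself.

If $\phi_T(x)=x$, then $\ell_x(u+T)=\ell_x(u)+T$. Suppose that $R_F(\phi_u(x))=R_F(\phi_{u'}(x))$. Then $T=\ell_x(u')-\ell_x(u)$ satisfies $\phi_T(x)=x$. It follows that $u'=u+T$, so $\phi_{u'}(x)=\phi_u(x)$. Hence $R_F$ is a continuous bijection of $\mathbb U$. It is a homeomorphism by invariance of domain.

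Now take $x=p$ and $u=-\log(1-t)$ in (9). By (4) and (8), the integral equals $1-K_F(t)$. This gives (5). If $X$ has distribution $F$, then almost surely
$$R_F(X)=\Gamma\big(K_F(\Phi(X))\big).$$
Since $K_F(\Phi(X))$ is uniform, $R_F(X)$ has distribution $U$. Thus $\mathcal G_F=R_F^{-1}$ is a generator. Note that $\mathcal G_U$ is the identity, so $\tau_F=R_F$.

Let $N_n$ be the rank of $\Phi(X_1)$ among $\Phi(X_1),\dots,\Phi(X_n)$, and set
$$r_n(X_1,\dots,X_n)=\Gamma\Big(\frac{N_n}{n+1}\Big).$$
Since $K_F$ is strictly increasing, (2) holds. By the law of large numbers, $N_n/(n+1)\to K_F(\Phi(X_1))$ almost surely. The continuity of $\Gamma$ then gives (C). □

This proves Theorem 1(i).

### 2.3 Extension to $\mathbb R^d$

For distributions on $\mathbb R^d$, a generator consists of homeomorphisms from $\mathbb U$ onto $\mathbb R^d$. Conditions (C) and (P) are unchanged.

**Corollary 7.** *Let $w$ be a positive, continuous, integrable function on $\mathbb R^d$. The class of positive continuous densities $f$ with $f/w$ bounded has a pivotal generator if and only if $d\ne2$.*

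*Proof.* Normalize $w$ to have integral one. Identify $\mathbb R^d$ with the open cube and apply the homeomorphic measures theorem. We obtain a homeomorphism $\Psi:\mathbb R^d\to\mathbb U$ that sends $w$ to $U$. It sends a density $f$ to the density $(f/w)\circ\Psi^{-1}$, and so identifies the given class with $\mathbb F_b$. Apply Theorem 1. □

For instance, take $w(x)=(1+|x|)^{-d}\log^{-2}(2+|x|)$. For $d\ge3$, a single pivotal generator then covers all nondegenerate Gaussian and Student distributions and their finite mixtures.

**Remark 8.** On the torus $\mathbb T^2$, an irrational linear flow has dense forward orbits and satisfies (7). The homeomorphic measures theorem also holds there [20]. The proofs of Lemma 5 and Proposition 6 therefore give a pivotal generator, made of homeomorphisms of $\mathbb T^2$, for all positive continuous densities on $\mathbb T^2$.

## 3 Statistical aspects of the curve ordering

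We prove Theorem 2. Parts (i) and (ii) hold for every flow as in Lemma 5. Part (iii) requires one more conjugation.

### 3.1 Generating group

The next lemma is also used in Sections 4 and 5.

**Lemma 9.** *Let $\Phi$ be a Borel function with $\Phi(Z)$ uniform on $(0,1)$, and let $K_F$ be the $d.f.$ of $\Phi$ under $F$. Given two strictly increasing $n$-tuples $(t_i)$ and $(t_i')$ in $(0,1)$, there is $F\in\mathbb F_0$ with $K_F(t_i)=t_i'$ for all $i$.*

*Proof.* The vectors $(K_F(t_i))_{i\le n}$, $F\in\mathbb F_0$, form a convex subset of the open simplex of increasing $n$-tuples. This subset is dense. Indeed, the $n+1$ sets cut out by the levels $t_i$ have positive measure, and $\mathbb F_0$ is $L^1$-dense among all densities. A dense convex subset of an open convex set in $\mathbb R^n$ is the whole set. □

*Proof of Theorem 2(i).* Let $f$ and $g$ be continuous densities bounded away from zero and infinity. By (4) and (5), the function $h=(f\circ R_G)\,g$ satisfies
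$$\int_0^th(\Gamma(s))\,ds=K_F(K_G(t)).$$
It is thus the density of a distribution $H$ in the same class. The maps $R_H$ and $R_F\circ R_G$ agree on the dense curve, hence everywhere. In the same way, $R_F^{-1}$ is the rank map of the density $1/(f\circ R_F^{-1})$. So we have a group. Its element $R_G$ sends $H$ to $F$, and $R_F$ is its only element that sends $F$ to $U$. The action is therefore simply transitive.

By (5) the group preserves the order along $\Gamma$. By Lemma 9, any two $n$-tuples of distinct points of the curve with the same ranks lie in the same orbit. □

### 3.2 Confidence arcs

*Proof of Theorem 2(ii).* We have $\mathcal G_F(\Gamma(t))=\Gamma(K_F^{-1}(t))$, and $\Gamma$ is injective. The event in question is thus
$$\Big\{\sup_t|K_n(K_F^{-1}(t))-t|\le\varepsilon\Big\}.$$
The function $K_n\circ K_F^{-1}$ is the empirical $d.f.$ of a uniform sample. □

By [18] the coverage is at least $1-2e^{-2n\varepsilon^2}$. The confidence sets are subarcs of $\Gamma$. For fixed $t$ they shrink almost surely to the quantile point as $n\to\infty$ and $\varepsilon\to0$, since $\Gamma$ is continuous.

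### 3.3 Rate of the empirical quantile transform

Let $\mathcal H:[0,1]\to\overline{\mathbb U}$ be Hilbert's curve. It preserves measure, is a bijection up to null sets, and is Hölder with exponent $1/d$.

We use the **measure preserving Lusin theorem** of Oxtoby [19] and White [22], see also [3]. In dimension at least two, every invertible measure preserving transformation of a cube coincides, outside a set of arbitrarily small measure, with a measure preserving homeomorphism that fixes the boundary pointwise.

**Lemma 10.** *For any mass curve $\Gamma$ there are a measure preserving homeomorphism $W$ of $\overline{\mathbb U}$ and a Borel function $b:(0,1)\to\mathbb Q$ such that $W(\Gamma(t))=\mathcal H(t+b(t))$ for almost every $t$.*

*Proof.* Say that a curve is good on a set if it has the form $\mathcal H(t+b(t))$ there, with $b$ Borel and rational valued. We construct measure preserving homeomorphisms $W_k$ such that $\Gamma_k=W_k\circ\Gamma$ is good on a set $\Lambda_k$ of measure at least $1-2^{-k}$. Start with the identity and $\Lambda_0=\emptyset$.

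Given $W_k$, divide the cube into congruent cubes $Q$, so small that $Q$ and $W_k^{-1}(Q)$ have diameter at most $2^{-k}$. The sets
$$A_Q=\Gamma_k^{-1}(Q)\setminus\Lambda_k,\qquad A_Q'=\mathcal H^{-1}(\Gamma_k(A_Q))$$
have the same measure. Enumerate the rational translations, and use each in turn to match all the remaining points of $A_Q$ that it sends to remaining points of $A'_Q$. The two final remainders have equal measure, and no rational translate of one meets the other. They are therefore null. This gives a measure preserving bijection $t\mapsto t+b(t)$ from $A_Q$ to $A_Q'$, up to null sets.

Define $T(\Gamma_k(t))=\mathcal H(t+b(t))$ for $t\notin\Lambda_k$, and let $T$ be the identity on $\Gamma_k(\Lambda_k)$. This is an invertible measure preserving transformation of each $Q$, and $T\circ\Gamma_k$ is good almost everywhere. Apply the Lusin theorem in each $Q$. We obtain a measure preserving homeomorphism $h$ that preserves every $Q$ and equals $T$ outside a set of measure at most $2^{-k-1}$. Set
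$$W_{k+1}=h\circ W_k,\qquad \Lambda_{k+1}=\{t:h(\Gamma_k(t))=T(\Gamma_k(t))\}.$$

Both $W_k$ and $W_k^{-1}$ converge uniformly, so the limit $W$ is a measure preserving homeomorphism. We have $\Gamma_{k+1}=\Gamma_k$ on $\Lambda_k\cap\Lambda_{k+1}$. By the Borel–Cantelli lemma, almost every $t$ belongs to all but finitely many $\Lambda_k$. Hence $W\circ\Gamma$ is good almost everywhere. □

*Proof of Theorem 2(iii).* Conjugate the flow of Lemma 5 by $W$. The conclusions of that lemma are preserved, and now $\Gamma(t)=\mathcal H(t+b(t))$ almost everywhere.

The variables $V=K_F(\Phi(X_1))$ and $V'=K_G(\Phi(\tau_n(X_1)))$ are uniform. They are order statistics of the same rank in two uniform samples. So $|V-V'|$ is bounded by the sum of two Kolmogorov statistics.

Put $T=K_G^{-1}(V)$ and $T'=K_G^{-1}(V')$. The derivative $K_G'=g\circ\Gamma$ is positive and continuous on $(0,1)$, hence $T-T'=O_{\mathbb P}(n^{-1/2})$. Moreover $T$ and $T'$ have the same absolutely continuous law, which does not depend on $n$. Up to an arbitrarily small probability, this law is carried by finitely many disjoint compact sets on each of which $b$ is constant. Therefore $\mathbb P(b(T)\ne b(T'))\to0$. When $b(T)=b(T')$, we have almost surely
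$$|\tau_n(X_1)-\tau_{FG}(X_1)|=|\Gamma(T')-\Gamma(T)|\le C_d\,|T'-T|^{1/d}.\qquad\square$$

## 4 Geometry of a pivotal generator

We now fix a pivotal generator on a class $\mathcal C$ with $\mathbb F_b^\infty\subset\mathcal C\subset\mathbb F$. The dimension is arbitrary.

### 4.1 The hidden ordering

We need the classical **completeness** of the order statistic, in the following form. If $\chi$ is a bounded symmetric function on $\mathbb U^n$ whose expectation is the same for all $F\in\mathbb F_0$, then $\chi$ is almost everywhere constant. Indeed, subtract the common expectation. The polynomial $f\mapsto\int\chi f^{\otimes n}$ then vanishes on all positive smooth functions, hence on all smooth functions. Polarization gives $\int\chi\, f_1\otimes\dots\otimes f_n=0$ for all smooth $f_i$, so $\chi=0$ almost everywhere.

We also use **Cameron's theorem** [8], see [17, Theorem 6.2.1]. Consider a structure on $\mathbb Q$ whose relations depend only on the relative order of their arguments. It is first-order interdefinable with $(\mathbb Q,\mathsf B)$, where $\mathsf B$ is equality, the linear order, betweenness, the cyclic order or the separation relation. Betweenness is the linear order up to reversal, and separation is the cyclic order up to reversal. Each of these five structures is homogeneous: an isomorphism between finite substructures extends to an automorphism.

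**Proposition 11.** *There are measure preserving Borel maps $\Phi:\mathbb U\to(0,1)$ and $\Gamma:(0,1)\to\mathbb U$, inverse to each other almost everywhere, such that*
$$\tau_F=\Gamma\circ K_F\circ\Phi\quad\text{a.e., for every }F\in\mathcal C, \tag{10}$$
*where $K_F$ is the $d.f.$ of $\Phi$ under $F$.*

*Proof.* For an infinite i.i.d. sequence $X$, let $M(X)$ be the array of all values $r_k(X_{i_1},\dots,X_{i_k})$, with $k\ge1$ and distinct indices. By (2), its law does not depend on $F$.

*Step 1: finite subarrays.* Let $M_n$ be the subarray with indices at most $n$. Permutations of $\{1,\dots,n\}$ act on its possible values. By completeness, every invariant Borel set of values has probability zero or one. Countably many such sets separate the orbits, so $M_n$ lies almost surely in a single orbit. By exchangeability it is uniform on that orbit. In particular, each $r_k$ takes almost surely finitely many values.

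*Step 2: the law of the array.* Fix a realization in which every finite subarray belongs, after relabeling, to the orbit found in Step 1. Ramsey's theorem gives infinite sets $I_1\supset I_2\supset\cdots$ such that, for indices in $I_k$, the value $r_k(X_{i_1},\dots,X_{i_k})$ depends only on the relative order of $i_1,\dots,i_k$. Denote this function of the relative order by $s_k$. We regard it as a function of $k$ distinct real numbers.

Let $V_1,V_2,\dots$ be i.i.d. uniform on $(0,1)$. The array $(s_k(V_{i_1},\dots,V_{i_k}))$ is exchangeable, and its finite subarrays lie in the same orbits as those of $M(X)$. The two arrays thus have the same law. Consequently $M(X)$, viewed as a structure on $\mathbb N$, is almost surely isomorphic to $\mathbb M=(\mathbb Q,(s_k)_{k\ge1})$.

*Step 3: an order on the observations.* Apply Cameron's theorem to $\mathbb M$. By homogeneity, $s_k(q_1,\dots,q_k)$ is determined by the restriction of $\mathsf B$ to the labeled points $q_1,\dots,q_k$. The relation $\mathsf B$ is not equality. Otherwise all $r_k$ would be constant, contradicting (C).

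The formula that defines $\mathsf B$ in $\mathbb M$ defines a random relation on $\mathbb N$ from $M(X)$. For a given tuple of indices, its truth value is a Borel function of $X$ that is invariant under finite permutations of the other indices. Apply the Hewitt–Savage law conditionally on the observations in the tuple. The truth value is then almost surely a function of these observations alone. By symmetry, the same function serves for all tuples of distinct indices.

Once three points are fixed, $\mathsf B$ determines a linear order on the other points that induces $\mathsf B$ on them. One cuts the circle at the first point, if necessary, and uses the fixed points to choose a direction, if necessary. The comparison of two points involves only the restriction of $\mathsf B$ to them and to the three fixed points.

Take $F=U$ and freeze $X_1,X_2,X_3$ at typical values. By Fubini's theorem we obtain a Borel relation $\prec$ on $\mathbb U$ with the following property. Almost surely, $\prec$ totally orders an i.i.d. uniform sequence $(Z_i)$, and $r_k(Z_1,\dots,Z_k)$ is $s_k$ evaluated at the relative $\prec$-order of $Z_1,\dots,Z_k$.

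Put $\Phi(x)=\mathbb P(Z\prec x)$. By the law of large numbers, $\Phi(Z_1)$ is the limit of the rank of $Z_1$ among $Z_1,\dots,Z_n$, divided by $n$. This rank is uniform, so $\Phi(Z_1)$ is uniform on $(0,1)$. Almost surely $Z_1\prec Z_2$ implies $\Phi(Z_1)\le\Phi(Z_2)$, and ties have probability zero. Hence
$$r_k(x_1,\dots,x_k)=s_k(\Phi(x_1),\dots,\Phi(x_k))\quad\text{a.e.}$$

*Step 4: the rank map.* For $F\in\mathcal C$, the function $K_F$ is continuous and strictly increasing. The variables $V_i=K_F(\Phi(X_i))$ are i.i.d. uniform, and (C) reads $s_n(V_1,\dots,V_n)\to R_F(X_1)$ in probability. So $R_F(X_1)$ is a function of $(V_i)_{i\ge1}$. Since $X_1$ is independent of $(V_i)_{i\ge2}$, it is a function $H(V_1)$ of $V_1$ alone.

The convergence $s_n(V_1,\dots,V_n)\to H(V_1)$ involves only uniform variables, so $H$ does not depend on $F$. With $\Gamma=\mathcal G_U\circ H$ we obtain (10). For $F=U$, (10) gives $\Gamma\circ\Phi=\mathrm{id}$ almost everywhere. Since $\Phi(Z)$ is uniform, it follows that $\Gamma$ preserves measure and that $\Phi\circ\Gamma=\mathrm{id}$ almost everywhere. □

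### 4.2 The mass curve

Let $\mathbb S=\mathbb U\cup\{\infty\}$ be the one-point compactification of $\mathbb U$, with a metric $\varrho$. Each $\tau_F$ extends to a homeomorphism of $\mathbb S$ that fixes $\infty$.

Let $\mathcal E$ be the space of bounded $\mathcal C^\infty$ functions on $\overline{\mathbb U}\setminus\{\mathbf 1\}$. It is a Fréchet space for the supremum norm together with the $\mathcal C^j$ seminorms on compact subsets. For $\xi\in\mathcal E$, the density $e^\xi/\int e^\xi$ belongs to $\mathbb F_b^\infty$. We denote the associated objects by $\mathbb P_\xi$, $K_\xi$ and $\tau_\xi$.

**Lemma 12.** *For every $\varepsilon>0$ there is a nonempty open set $\mathcal O\subset\mathcal E$ such that*
$$\sup_{x\in\mathbb S}\varrho(\tau_\xi(x),\tau_{\xi'}(x))\le\varepsilon\quad\text{for all }\xi,\xi'\in\mathcal O.$$

*Proof.* Let $(\sigma_m)$ be a dense sequence in the space of continuous maps from $\mathbb S$ to itself. The sets
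$$\mathcal E_m=\{\xi:\ \sup_x\varrho(\tau_\xi(x),\sigma_m(x))\le\varepsilon/2\}$$
cover $\mathcal E$. We check that they are closed. If $\xi_j\to\xi$, then $K_{\xi_j}\to K_\xi$ uniformly, and the inverse functions are uniformly Lipschitz. By Lusin's theorem, $\Gamma\circ K_{\xi_j}\to\Gamma\circ K_\xi$ in measure. By (10), $\tau_{\xi_j}\to\tau_\xi$ in measure. The inequality defining $\mathcal E_m$ thus passes to the limit almost everywhere, and then everywhere by continuity. By Baire's theorem some $\mathcal E_m$ has nonempty interior. □

*Proof of Theorem 3.* Fix $t_1\in(0,1)$ and $\varepsilon>0$. Take $\xi$ in the set $\mathcal O$ of Lemma 12, and put $t_0=K_\xi^{-1}(t_1)$. Choose a smooth $\zeta$ that has positive covariance with $1_{\{\Phi\le t_0\}}$ under $\mathbb P_\xi$. The derivative
$$\partial_aK_{\xi+a\zeta}(t)=\mathrm{Cov}_{\xi+a\zeta}\big(\zeta,1_{\{\Phi\le t\}}\big)$$
is continuous in $(a,t)$. Hence there is $a_0>0$ with two properties. First, $\xi+a\zeta\in\mathcal O$ for $|a|<a_0$. Second, for every $t$ close enough to $t_0$, the map $a\mapsto K_{\xi+a\zeta}(t)$ is a diffeomorphism from $(-a_0,a_0)$ onto a neighborhood of $t_1$.

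For each $|a|<a_0$, (10) gives
$$\varrho\big(\Gamma(K_{\xi+a\zeta}(t)),\ \tau_\xi(\Gamma(t))\big)\le\varepsilon\quad\text{for almost every }t.$$
By Fubini's theorem, there is a $t$ close to $t_0$ for which this holds for almost every $a$. So almost all values of $\Gamma$ near $t_1$ lie in one ball of radius $\varepsilon$. Since $t_1$ and $\varepsilon$ are arbitrary, $\Gamma$ has an essential limit in $\mathbb S$ at every point. These limits define a continuous version of $\Gamma$, which we adopt. By continuity, (6) now holds for every $t$.

Suppose that $\Gamma(s)=\Gamma(t)$ for some $s<t$. By (6) and Lemma 9, $\Gamma(s')=\Gamma(t')$ for all $s'<t'$, which is impossible. Likewise $\Gamma(s)=\infty$ would force $\Gamma\equiv\infty$. Thus $\Gamma$ is a mass curve.

Let $d\ge2$, and let $\Omega_0,\Omega_1\subset\overline{\mathbb U}$ be the cluster sets of $\Gamma$ at $0$ and $1$. The curve is dense, while each compact subarc is nowhere dense. Hence $\Omega_0\cup\Omega_1=\overline{\mathbb U}$. Reversing the curve if necessary, we may assume that $\Gamma(1/2)\in\Omega_1$. By (6), $\Omega_1$ then contains $\Gamma(K_F(1/2))$ for every $F$. By Lemma 9 it contains the whole curve. Being closed, it equals $\overline{\mathbb U}$. □

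### 4.3 Dependence on the basis

**Corollary 13.** *Let $d\ge2$, and let $\theta$ be the quarter turn of the cube in its first two coordinates. No pivotal generator on $\mathbb F_b^\infty$ satisfies $\tau_{\theta F}=\theta\circ\tau_F\circ\theta^{-1}$ for all $F\in\mathbb F_0$, where $\theta F$ is the image of $F$ by $\theta$.*

*Proof.* Suppose that the identity holds. By (10), each $\tau_F$, $F\in\mathbb F_0$, preserves almost everywhere the two orders defined by $\Phi$ and $\Phi\circ\theta$. The event that these orders agree on $X_1,X_2$ is symmetric, and its probability does not depend on $F\in\mathbb F_0$. By completeness this probability is zero or one. Both functions are uniformly distributed, so $\Phi\circ\theta=\Phi$ or $\Phi\circ\theta=1-\Phi$ almost everywhere. In both cases $\Phi\circ\theta^2=\Phi$. Composing with $\Gamma$ shows that $\theta^2$ is almost everywhere the identity, which is false. □

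## 5 The two obstructions

We argue by contradiction. In each case $\Gamma$ is the curve of Theorem 3, oriented so that all its tails $\Gamma((t,1))$ are dense.

### 5.1 Unbounded densities

*Proof of Theorem 1(iii).* Choose $0=s_0<s_1<\cdots$ with $s_k\to1$ and $\Gamma(s_k)\to\mathbf 1$. Choose a decreasing sequence $\eta_k>0$ such that $|\Gamma(t)-\Gamma(s_k)|\le1/k$ whenever $|t-s_k|\le\eta_k$. Fix $x\in\mathbb U$.

We define densities $f_k$ and levels $t_k$ by induction, starting from $f_0=1$ and $t_0=0$. Write $K^{(k)}$ for the $d.f.$ of $\Phi$ under $f_k$. At step $k\ge1$, choose $t_k>t_{k-1}$ such that
$$|\Gamma(t_k)-x|\le1/k,\qquad K^{(j)}(t_k)\ge1-\eta_k\quad\text{for all }j<k.$$
The set $\{t>t_k:|\Gamma(t)-\mathbf 1|<1/k\}$ is open and nonempty, so its image has positive Lebesgue measure. Approximate the uniform density on this image in $L^1$. We obtain a smooth density $f_k$, compactly supported in $\mathbb U$ within distance $1/k$ of $\mathbf 1$, such that $K^{(k)}(t_k)\le\eta_k$.

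The density
$$f=\sum_{k\ge0}(s_{k+1}-s_k)f_k$$
is at least $s_1$, and the sum is locally finite away from $\mathbf 1$. It defines a distribution $F\in\mathbb F^\infty$. For $j\ge k$ we have $K^{(j)}(t_k)\le K^{(j)}(t_j)\le\eta_k$. The weights of the terms $j<k$ add up to $s_k$. Hence $|K_F(t_k)-s_k|\le\eta_k$. By (6),
$$\tau_F(\Gamma(t_k))=\Gamma(K_F(t_k))\longrightarrow\mathbf 1.$$
But the left side tends to $\tau_F(x)\in\mathbb U$, a contradiction. □

### 5.2 Returning strands

Assume now only that the generator is pivotal on $\mathbb F_b^\infty$, with $d\ge2$. Parametrize the curve in logarithmic time,
$$c(u)=\Gamma(1-e^{-u}),\qquad u>0.$$
The next two lemmas show that $c$ behaves like an orbit of a flow, as it does in (8).

**Lemma 14.** *The map $c:[1,\infty)\to(\mathbb S,\varrho)$ is uniformly continuous.*

*Proof.* Fix $\varepsilon>0$ and take $\xi$ in the set $\mathcal O$ of Lemma 12. A basic neighborhood of $\xi$ constrains the derivatives only on a compact subset of $\overline{\mathbb U}\setminus\{\mathbf 1\}$. Hence there are an open ball $B\subset\mathbb U$ near $\mathbf 1$ and $\eta>0$ such that $\xi+\zeta\in\mathcal O$ for every smooth $\zeta$ compactly supported in $B$ with $0\le\zeta\le\eta$. For such $\zeta$, (6) gives
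$$\varrho\big(\Gamma(K_{\xi+\zeta}(t)),\ \Gamma(K_\xi(t))\big)\le\varepsilon\quad\text{for all }t.$$
Fix $t$ and $a\in[0,\eta]$. Let $\zeta$ tend almost everywhere to $a\,1_{B\cap\{\Phi\le t\}}$. Then
$$1-K_{\xi+\zeta}(t)\longrightarrow\frac{1-K_\xi(t)}{1+(e^a-1)\beta(t)},\qquad \beta(t)=\mathbb P_\xi(B\cap\{\Phi\le t\}).$$
For $t$ close to $1$ we have $\beta(t)\ge\mathbb P_\xi(B)/2$. Put $u=-\log(1-K_\xi(t))$ and let $a$ vary. We obtain, for all large $u$,
$$\varrho(c(u+v),c(u))\le\varepsilon\quad\text{for }0\le v\le\log\big(1+(e^\eta-1)\mathbb P_\xi(B)/2\big).$$
On compact intervals $c$ is uniformly continuous, which completes the proof. □

**Lemma 15.** *If $u_k\to\infty$ and $c(u_k)\to c(u)$ for some $u>0$, then $c(u_k+v)\to c(u+v)$ locally uniformly in $v>-u$.*

*Proof.* Put $s=1-e^{-u}$ and $t_k=1-e^{-u_k}$. Let $\nu_k$ be the law of $Z$ given $\Phi(Z)>t_k$. By Lemma 14 and compactness, every subsequence has a further subsequence along which two limits exist. The curves $c(u_k+\cdot)$ converge locally uniformly to a continuous $\gamma:\mathbb R\to\mathbb S$, and $\nu_k$ converges weakly to a probability $\nu$ on $\overline{\mathbb U}$. It suffices to identify $\gamma$ on $(-u,\infty)$.

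For $F\in\mathbb F_0$ we have $1-K_F(t_k)=e^{-u_k}\nu_k(f)$. So (6) reads $\tau_F(c(u_k))=c(u_k-\log\nu_k(f))$. Passing to the limit gives
$$\Gamma(K_F(s))=\gamma(-\log\nu(f)). \tag{11}$$
Since $\Gamma$ is injective, $\nu(f)$ determines $K_F(s)$.

Take $f=1+a\zeta$, with $a$ small and $\zeta$ smooth of integral zero. We see that $\nu(\zeta)=0$ implies $\int_{\{\Phi\le s\}}\zeta=0$. The second linear form does not vanish identically on such functions. The two forms are therefore proportional, and for some $\kappa\ne0$,
$$\nu(f)=1+\kappa\,(K_F(s)-s)\quad\text{for all }F\in\mathbb F_0.$$
By Lemma 9, $K_F(s)$ takes every value in $(0,1)$. Hence $1+\kappa(t-s)>0$ on $(0,1)$, and (11) becomes
$$\Gamma(t)=\gamma\big(-\log(1+\kappa(t-s))\big),\qquad 0<t<1.$$
If $1+\kappa(1-s)>0$, then $\Gamma(t)$ has a limit in $\mathbb S$ as $t\to1$. This contradicts the density of the tails. Thus $\kappa=-1/(1-s)$, and $1+\kappa(t-s)=(1-t)/(1-s)$. Taking $t=1-e^{-u-v}$ gives $\gamma(v)=c(u+v)$. □

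### 5.3 The plane

*Proof of Theorem 1(ii).* Let $d=2$. Shift time so that $c$ is defined on $(-3,\infty)$. By the Schoenflies theorem we may identify $\mathbb U$ with $\mathbb R^2$ in such a way that
$$c(u)=(u,0)\quad\text{for }|u|\le2.$$
There is $h\in(0,1/2)$ such that
$$u>2\ \text{ and }\ c(u)\in\{0\}\times[-h,h]\quad\Longrightarrow\quad|c(u+v)-(v,0)|<1/2\ \text{ for }|v|\le2. \tag{12}$$
Otherwise there would be times $u_k>2$ with $c(u_k)\to c(0)$ at which the conclusion fails. Injectivity would force $u_k\to\infty$, contradicting Lemma 15.

Since the tails are dense, we can choose $u_k\to\infty$ such that $c(u_k)$ tends to the origin from the open upper half-plane. By Lemma 15, $c(u_k+v)\to(v,0)$ uniformly for $|v|\le3/2$. For large $k$ these arcs avoid the segment $c([-2,2])$, so they stay in the upper half-plane. They cross the vertical axis at positive heights that tend to zero.

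Let $u^*$ be the first time after $2$ at which $c$ meets $\{0\}\times[0,h]$. Put $p=c(u^*)$, and let $\sigma$ be the vertical segment from the origin to $p$. Then
$$J=c([0,u^*])\cup\sigma$$
is a Jordan curve. After time $u^*$, the curve $c$ can meet $J$ only at interior points of $\sigma$.

Let $\mathcal Q=(-1,1)^2$. By (12), $c(u^*+2)\notin\overline{\mathcal Q}$. Consider the maximal time intervals after $u^*+2$ during which $c$ stays in $\mathcal Q$. Call the corresponding arc a *passage* if it meets $\sigma$. By (12), every passage enters $\mathcal Q$ through the left side, leaves through the right side, and lasts at least one unit of time. In particular, a bounded time interval contains finitely many passages.

A passage is a simple crosscut, so it divides $\mathcal Q$ into a lower and an upper component. It avoids the horizontal axis and meets $\sigma$, so it lies above that axis. The origin thus belongs to the lower component. The algebraic intersection number of the passage with $\sigma$ is therefore $1$ if $p$ belongs to the upper component, and $0$ otherwise.

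It follows that, for a suitable orientation of $J$, the winding number of $J$ around $c(u)$ increases by $0$ or $1$ across each passage. It is constant between passages. For all large $k$, the time $u_k$ belongs to a passage that lies entirely below the height of $p$, and this passage contributes $1$. So the winding number is unbounded. This is impossible for a Jordan curve. □

### 5.4 Concluding comment

The univariate identity (1) is compatible with continuous multivariate quantiles for all bounded positive continuous densities, in every dimension but two. By Theorem 3, the only way to achieve it is to order almost all of the space along one continuous curve. In the plane, a continuous construction on the class of [6] must have a joint law of true and empirical ranks that depends on $F$.

Two questions remain. Our planar proof uses densities whose derivatives may be unbounded near one corner. We do not know whether a planar pivotal generator exists on the smaller class $\mathbb F_0$. For $d\ge3$, it would be useful to have an explicit flow satisfying Lemma 5 whose curve ordering can be computed efficiently.
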